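\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{lmodern}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\AER}{\forall\exists\R}

\allowdisplaybreaks

\begin{document}

\title{Positive Solutions of Signed Parametric Systems\\ of Polynomial Equations and Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  Fix the monomials of a polynomial system and the signs of its coefficients.
  Does the system have a positive solution whatever the absolute values of the
  coefficients are? For strict inequalities, Hong and Sturm answered this
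  question by a linear criterion. We extend their theorem to systems with
  equations. First, we give a linear criterion, and an explicit region
  containing a solution, for arbitrary inequalities together with one equation,
  or with several equations under a transversality condition. Second, we give an
  exact criterion for two equations with arbitrary supports in any number of
  variables, together with inequalities that have one positive term each. It
  asks for a negative cycle in a graph and can be checked in polynomial time.
  Third, we prove that the question is complete for the universal-existential
  theory of the reals already for two equations and one unrestricted inequality,
  and for three equations. For every fixed number of equations and of
  inequalities, this shows that the problem is either in P or $\AER$-complete.
\end{abstract}

\section{Introduction}

We ask when a system of polynomial equations and inequalities has a positive
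solution for \emph{all} coefficients with prescribed signs. Two small systems
with parameters $c_1,\dots,c_6>0$ show what can happen:
\begin{align}
  c_1x_1-c_2&=0, & c_3x_2-c_4x_1^2-c_5&=0;\label{eq:toy1}\\
  c_1x_1-c_2&=0, & c_3x_2-c_4x_1^2+c_6x_1-c_5&=0.\label{eq:toy2}
\end{align}
System \eqref{eq:toy1} always has a positive solution. System \eqref{eq:toy2}
has none when $c_1=\dots=c_5=1$ and $c_6=3$. Yet the two systems have the same
Newton polytopes, with the same signs at the vertices.

Questions of this kind arise for reaction networks, whose steady states are
positive solutions of equations with unknown positive rate constants. They also
describe the reach of the subtropical heuristics for root finding and SMT
solving \cite{Sturm15,FOSV}, which inspect only exponents and signs. Equations
are essential in both areas.

Real quantifier elimination decides every instance, at a high cost. Hong and
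Sturm \cite{HS} proved that for systems of strict inequalities it suffices to
solve one quantifier-free linear formula, and they obtained an explicit
solution. Their theorem does not apply to equations, because the two
inequalities $f\geq0$ and $-f\geq0$ share their coefficients. A single equation
is treated in \cite{Sturm15} with the intermediate value theorem. For square
systems of equations, sufficient conditions for a positive solution were given
by Wang \cite{Wang}, by Bihan, Dickenstein, and Giaroli \cite{BDG}, and recently
by Bihan \cite{Bihan}. The last of these computes the topological degree under a
half-space condition on the faces of the Newton polytope; in two variables the
degree is the winding number of a polygon. M\"uller and Regensburger \cite{MR}
developed a framework in which parameters may be shared between polynomials.
Within it, Deshpande and M\"uller \cite{DM} characterized the existence of a
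\emph{unique nondegenerate} solution for all parameters. They list mere
existence for all parameters as their Problem~(II) and report that it has not
been addressed.

Our contribution is to extend the theorem of Hong and Sturm to equations, and to
determine for which numbers of equations and inequalities an efficient criterion
is possible. As in \cite{HS}, all coefficients are independent parameters.
\begin{enumerate}[(1)]
\item For at most one equation and arbitrary inequalities there is an exact
  linear criterion, and a solution lies in an explicit region. The same holds
  for any number of equations under a transversality condition
  (Theorem~\ref{th:main}(a)). Without equations this is the main theorem of
  \cite{HS}.
\item For two equations, together with inequalities having one positive term
  each, there is an exact criterion that needs no assumption on the supports or
  on the number of variables (Theorem~\ref{th:main}(b)). It is decidable in
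  polynomial time. In this setting, whenever a positive solution exists for all
  coefficients, a winding argument combined with Descartes' rule on the edges of
  the Newton polytopes proves it.
\item For two equations and one unrestricted inequality, and also for three
  equations, the problem is as hard as deciding arbitrary
  $\forall\exists$-sentences over the reals (Theorem~\ref{th:hard}). So it is
  when ``one positive term'' in (2) is relaxed to ``at most two.''
\end{enumerate}
Part (1) combines the estimates of \cite{HS} with transversal faces carrying
both signs, an idea familiar from patchworking \cite{Sturmfels}. The main work
lies in (2), where we must construct coefficients without a solution whenever
the winding argument fails, and in (3), where we must make independent
coefficients obey arbitrary strict polynomial inequalities.

Section~\ref{sec:notation} fixes notation. Section~\ref{sec:main} states and
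proves the two criteria. Section~\ref{sec:complexity} derives decision
procedures from them and proves the hardness result.

\section{Notation}\label{sec:notation}

We use the matrix notation of \cite{HS} together with some language from convex
geometry.

\begin{example}
  The second polynomial of \eqref{eq:toy2} has the positive exponents $(0,1)$,
  $(1,0)$ and the negative exponents $(2,0)$, $(0,0)$. All of them except
  $(1,0)$ are vertices of its Newton polytope. The scalar product with
  $n=(0,-1)$ is maximal at $(0,0)$, $(1,0)$, $(2,0)$. These points form an edge,
  along which the signs $-,+,-$ change twice.
\end{example}

In general we consider $u$ polynomials $f=(s\circ c)x^e$ in
$x=(x_1,\dots,x_d)$, that is,
\[
  f_i=\sum_{j=1}^v s_{ij}c_{ij}x^{e_j},\qquad i=1,\dots,u.
\]
Here $s\in\{-1,0,1\}^{u\times v}$ has no zero row, $c$ has positive entries, and
$e_1,\dots,e_v\in\Z^d$ are distinct. Negative exponents are only a convenience,
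since they can be cleared by multiplying with a monomial. We put
\[
  A_i^+=\{e_j\mid s_{ij}>0\},\qquad A_i^-=\{e_j\mid s_{ij}<0\},\qquad
  A_i=A_i^+\cup A_i^-,
\]
and write $s_{ia}$, $c_{ia}$ for $s_{ij}$, $c_{ij}$ when $a=e_j$. For
$n\in\R^d$, the \emph{face} $A_i(n)$ is the set of all $a\in A_i$ that maximize
$a\cdot n$. A point $a$ is a \emph{vertex} if $\{a\}$ is a face, and $V_i^\pm$
is the set of vertices in $A_i^\pm$. An \emph{edge} is a face of affine
dimension one. Its \emph{variation} is the number of sign changes of $s_{ia}$ as
$a$ runs through the edge in order. The \emph{direction space} of a face is the
span of the differences of its points. For $t>0$ we write
$t^n=(t^{n_1},\dots,t^{n_d})$. Both $\exp$ and $\log$ act on vectors
coordinatewise.

\section{Main Result}\label{sec:main}

\begin{defn}[Systems and parametric positive solutions]
  A \emph{signed parametric system with $m$ equations} has the form
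  \[
    S:\qquad f_1=\dots=f_m=0,\qquad f_{m+1}>0,\ \dots,\ f_u>0,
  \]
  where $s$ and $e$ are given and the entries of $c$ are independent parameters.
  We say that $S$ \emph{has a parametric positive solution} if for every $c>0$
  it has a solution $x>0$.
\end{defn}

Allowing weak inequalities would change nothing: a solution of $f_i\geq0$ with
the negative terms doubled is a solution of $f_i>0$.

The first criterion uses two linear formulas and a rational function:
\begin{align*}
  C(n)\ &:=\ \bigwedge_{i>m}\ \bigwedge_{b\in A_i^-}\ \bigvee_{a\in A_i^+}\
          (a-b)\cdot n\geq1,\\
  E(n)\ &:=\ \bigwedge_{i\leq m}\ \bigwedge_{\sigma\in\{+,-\}}\
          \bigvee_{a\in V_i^\sigma}\ \bigwedge_{b\in A_i}\ (a-b)\cdot n\geq0,\\
  t\ &:=\ 1+\sum_{i\leq u}\ \sum_{a\in A_i^+,\,b\in A_i^-}\frac{c_{ib}}{c_{ia}}
       +\sum_{i\leq m}\ \sum_{a\in A_i^+,\,b\in A_i^-}\frac{c_{ia}}{c_{ib}}.
\end{align*}
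The formula $C$ is that of Hong and Sturm. The formula $E$ says that, for each
equation, the face $A_i(n)$ contains vertices of both signs.

\begin{defn}[Transversal systems]
  The system $S$ is \emph{transversal} if, for every solution $n$ of $C\land E$,
  the sum of the direction spaces of $A_1(n),\dots,A_m(n)$ is direct.
\end{defn}

Every system with $m\leq1$ is transversal. So is every system in which some
inequality has a negative term and $A_1,\dots,A_m$ are in general position. By
this we mean that, for all nonempty $B_i\subseteq A_i$ with
$\sum_i(|B_i|-1)\leq d$, the differences within the sets $B_i$ span a space of
dimension $\sum_i(|B_i|-1)$. Indeed, $C(n)$ then forces $n\neq0$. All
differences within the faces are orthogonal to $n$, so
$\sum_i(|A_i(n)|-1)<d$, and we may take $B_i=A_i(n)$.

The second criterion uses a graph.

\begin{defn}[Level functions]\label{def:level}
  Let $m=2$, and suppose that $A_i^+=\{a_i\}$ for each $i>2$. Consider the open
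  convex cone
  \[
    U=\{\,n\in\R^d\mid (a_i-b)\cdot n>0\text{ for all $i>2$ and $b\in A_i^-$}\,\},
  \]
  which is $\R^d$ if there are no inequalities. Regard $A_1$ and $A_2$ as
  disjoint, and define the \emph{phase} $\varphi$ to be $0$, $1$, $2$, $3$ on
  $A_1^+$, $A_2^+$, $A_1^-$, $A_2^-$, respectively. For $i\leq2$, a point
  $a\in A_i$ is a \emph{node} if $A_i(n)=\{a\}$ for some $n\in U$. Nodes are
  joined by two kinds of links:
  \begin{itemize}
  \item If $A_1(n)=\{a\}$ and $A_2(n)=\{b\}$ for some $n\in U$, then a
    \emph{mixed link} of length $1$ joins $a$ and $b$.
  \item If $A_i(n)$ is an edge for some $i\leq2$ and $n\in U$, then a
    \emph{pure link} joins its endpoints. Its length is twice the variation of
    the edge.
  \end{itemize}
  A \emph{level function} is an integer-valued function $\ell$ on the nodes such
  that $\ell\equiv\varphi\pmod4$ and, for every link $ab$, the difference
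  $|\ell(a)-\ell(b)|$ is at most its length.
\end{defn}

Since $U$ is open, every vertex in a face $A_i(n)$ with $n\in U$ is a node. In
particular, pure links do join nodes. If $U$ is empty, then the empty function
is a level function.

\begin{theorem}[Main]\label{th:main}
  Let $S$ be a signed parametric system with $m$ equations.
  \begin{enumerate}[(a)]
  \item Suppose that $m\leq1$ or, more generally, that $S$ is transversal. The
    following are equivalent:
    \begin{enumerate}[(i)]
    \item $S$ has a parametric positive solution.
    \item $C(n)\land E(n)$ holds for some $n\in\R^d$.
    \item $C(n)\land E(n)$ holds for some $n\in\Z^d$.
    \end{enumerate}
    If they hold, there are $w_0,\dots,w_m\in\Z^d$, independent of $c$, such
    that for every $c>0$ the system has a solution
    \[
      x=t^{\,w_0+\lambda_1w_1+\dots+\lambda_mw_m}\quad\text{with}\quad
      \lambda\in[0,1]^m.
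    \]
    The implication from (i) to (ii) holds without transversality.
  \item Suppose that $m=2$ and that every inequality, if there is any, has
    exactly one positive term. Then $S$ has a parametric positive solution if
    and only if there is no level function.
  \end{enumerate}
\end{theorem}

The proof uses three elementary facts, the first of which is the estimate of
\cite{HS}. Given $c$ and $x$, call $a\in A_i$ \emph{large} if
$c_{ia}x^a\geq\frac1v\max_{b\in A_i}c_{ib}x^b$.

\begin{lemma}\label{le:basic}\leavevmode
  \begin{enumerate}[(1)]
  \item If $a\in A_i^+$ and $(a-b)\cdot n\geq1$ for all $b\in A_i^-$, then
    $f_i(t^n)>0$. If $i\leq m$, $a\in A_i^-$, and $(a-b)\cdot n\geq1$ for all
    $b\in A_i^+$, then $f_i(t^n)<0$.
  \item If $x>0$ and $f_i(x)=0$, then both $A_i^+$ and $A_i^-$ contain a large
    point.
  \item Consider a formula built with $\land$ and $\lor$ from inequalities
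    $\alpha\cdot n\geq\beta$. If, for every $\delta>0$, it is satisfiable after
    replacing each $\beta$ by $\beta-\delta$, then it is satisfiable.
  \end{enumerate}
\end{lemma}

\begin{proof}
  (1) In the first case
  $f_i(t^n)\geq c_{ia}t^{a\cdot n}\bigl(1-t^{-1}\sum_{b\in A_i^-}c_{ib}/c_{ia}\bigr)>0$.
  The second case is symmetric.

  (2) A term of greatest absolute value is large. In absolute value, the terms
  of the opposite sign add up to at least that term, and there are at most $v$
  of them.

  (3) One conjunction of the disjunctive normal form is satisfiable for
  arbitrarily small $\delta$. The set of $\delta$ for which it is satisfiable is
  a projection of a polyhedron. Hence it is closed and contains $0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}(a)]
  Assume (i), and let $L>0$. In the equations, give the vertices the coefficient
  $1$ and all other points the coefficient $1/(2v)$, so that only vertices can
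  be large. In the inequalities, give the positive terms the coefficient $1$ and
  the negative terms the coefficient $v\exp(L)$. Let $x>0$ be a solution and
  $n=(\log x)/L$. The inequalities imply $C(n)$. By Lemma~\ref{le:basic}(2),
  each equation has vertices $a$ of both signs with
  $(a-b)\cdot n\geq-(\log v)/L$ for all $b\in A_i$. As $L$ is arbitrary,
  Lemma~\ref{le:basic}(3) gives (ii).

  The solution set of $C\land E$ is a finite union of rational polyhedra and is
  closed under multiplication by positive integers. Thus (ii) implies (iii).

  Let $n$ be as in (iii). For $i\leq m$ choose vertices
  $a_i^\pm\in V_i^\pm\cap A_i(n)$. By transversality there are $w_i^\pm\in\Z^d$
  such that the scalar product with $w_i^\pm$ is constant on $A_j(n)$ for all
  $j\leq m$, $j\neq i$, and has its unique maximum on $A_i(n)$ at $a_i^\pm$. For
  a positive integer $M$ put
  \[
    n(\lambda)=Mn+\sum_{i\leq m}\bigl((1-\lambda_i)w_i^-+\lambda_iw_i^+\bigr),
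    \qquad\lambda\in[0,1]^m.
  \]
  The sum is bounded, so we can fix $M$ such that, for all exponents $a$, $b$
  and all $\lambda\in[0,1]^m$,
  \begin{equation}\label{eq:margin}
    (a-b)\cdot n\geq1\quad\Longrightarrow\quad(a-b)\cdot n(\lambda)\geq1.
  \end{equation}

  Let $i>m$. If $A_i^-$ is empty, then $f_i$ is positive for all $x>0$.
  Otherwise let $a$ maximize $a\cdot n$ on $A_i^+$. By $C(n)$,
  \eqref{eq:margin}, and Lemma~\ref{le:basic}(1), we have
  $f_i(t^{n(\lambda)})>0$ on the whole cube.

  Let $i\leq m$ and $\lambda_i=1$. For $b\in A_i(n)\setminus\{a_i^+\}$ we have
  $(a_i^+-b)\cdot n(\lambda)=(a_i^+-b)\cdot w_i^+\geq1$. For
  $b\in A_i\setminus A_i(n)$ the same lower bound follows from
  \eqref{eq:margin}. Hence $f_i(t^{n(\lambda)})>0$. Symmetrically,
  $f_i(t^{n(\lambda)})<0$ when $\lambda_i=0$. The Poincar\'e--Miranda theorem
  \cite{Miranda} states that $m$ continuous functions on $[0,1]^m$ with these
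  signs on opposite facets have a common zero. This proves (i), with
  $w_0=Mn+\sum_iw_i^-$ and $w_i=w_i^+-w_i^-$.
\end{proof}

For $m=0$ we may take $M=1$, and we recover the solution $t^n$ of \cite{HS}.
With equations a rational formula need not exist, as $c_1x^2-c_2=0$ shows.

\begin{proof}[Proof of Theorem~\ref{th:main}(b)]
  We show that a level function exists if and only if $S$ has no positive
  solution for some $c>0$.

  \medskip\noindent\emph{From coefficients to a level function.}
  Fix $c$ without a positive solution. We may assume $U\neq\emptyset$. Let
  $\Omega$ be the set of $\xi\in\R^d$ such that $x=\exp\xi$ satisfies the
  inequalities. After division by its positive term, each inequality says that a
  positive combination of exponentials of linear functions of $\xi$ is less than
  $1$. So $\Omega$ is convex. If $n\in U$ and $Q\subseteq\R^d$ is compact, then
  $rn+Q\subseteq\Omega$ for all large $r$.

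  The map $(f_1,f_2)\circ\exp$ has no zero on the convex set $\Omega$. Hence
  there are continuous real functions $\rho>0$ and $\theta$ on $\Omega$ with
  \[
    f_1(\exp\xi)=\rho(\xi)\cos\frac{\pi\theta(\xi)}2,\qquad
    f_2(\exp\xi)=\rho(\xi)\sin\frac{\pi\theta(\xi)}2.
  \]
  For a node $a\in A_i$ let
  \[
    D_a=\Bigl\{\,\xi\in\Omega\Bigm|
    c_{ia}\exp(a\cdot\xi)>\sum_{b\in A_i\setminus\{a\}}c_{ib}\exp(b\cdot\xi)\Bigr\}.
  \]
  This set is convex as well. If $n\in U$ and $A_i(n)=\{a\}$, it contains $rn$
  for all large $r$. On $D_a$ the sign of $f_i$ is $s_{ia}$. By connectedness
  there is a unique integer $\ell(a)\equiv\varphi(a)\pmod4$ with
  $|\theta-\ell(a)|<1$ on $D_a$.

  For a mixed link $ab$, the sets $D_a$ and $D_b$ intersect. Therefore
  $|\ell(a)-\ell(b)|<2$, as required.

  Now let $ab$ be the pure link of an edge $A_i(n)$ with $n\in U$ and variation
  $\nu$. Put $\xi_r(\tau)=rn+\tau(b-a)$. As $r\to\infty$, the entire functions
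  $\exp(-ra\cdot n)f_i(\exp\xi_r(\tau))$ of $\tau$ converge locally uniformly to
  \[
    \psi(\tau)=\sum_{p\in A_i(n)}s_{ip}c_{ip}\exp\bigl(\tau\,p\cdot(b-a)\bigr).
  \]
  The numbers $p\cdot(b-a)$ increase strictly along the edge from $a$ to $b$. By
  Descartes' rule of signs, applied in the variable $\exp\tau$, the function
  $\psi$ has at most $\nu$ real zeros counted with multiplicity. Choose $T$ so
  large that the term of $a$ in $\psi(-T)$, and the term of $b$ in $\psi(T)$,
  outweighs the sum of the absolute values of the other terms. For large $r$,
  the path $\xi_r([-T,T])$ lies in $\Omega$ and leads from $D_a$ to $D_b$. By
  Hurwitz's theorem, $f_i\circ\exp$ has at most $\nu$ zeros on it. On the other
  hand, $\theta$ takes along the path every integer value between $\ell(a)$ and
  $\ell(b)$ whose parity differs from theirs. There are $|\ell(a)-\ell(b)|/2$
  such values, and each gives a zero of $f_i$. Hence
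  $|\ell(a)-\ell(b)|\leq2\nu$, and $\ell$ is a level function.

  \medskip\noindent\emph{From a level function to coefficients.}
  Let $\ell$ be a level function. After adding a multiple of $4$, there is a
  positive integer $N$ such that $1\leq\ell<N$.

  \smallskip\emph{Step 1: Chains.}
  Consider a pure link $ab$ whose edge has variation $\nu$, and let
  $\ell(b)-\ell(a)=2r\geq0$. Then $r\leq\nu$, and $r$ is even exactly when $a$
  and $b$ have the same sign. If $r>0$, we can therefore choose points
  $a=p_0,p_1,\dots,p_r=b$ in this order on the edge with alternating signs. We
  call them the \emph{chain} of the link and set $\ell(p_j)=\ell(a)+2j$. If
  $r=0$, the chain is $a,b$. Distinct edges have no inner point in common, so
  this extends $\ell$ consistently. Call the nodes and all chain points
  \emph{marked}. On marked points we still have $1\leq\ell<N$ and
  $\ell\equiv\varphi\pmod4$. The levels of neighbors in a chain differ by at
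  most $2$.

  \smallskip\emph{Step 2: The coefficients.}
  For $L>1$, $i\leq2$, and $a\in A_i$ put
  \[
    c_{ia}=\begin{cases}
      \exp(-L^{\ell(a)})&\text{if $a$ is marked},\\
      \exp(-L^N)&\text{otherwise}.
    \end{cases}
  \]
  Heights growing in this way are known from placing triangulations \cite{DRS}.
  In the inequalities, give the positive term the coefficient $1$ and the
  negative terms the coefficient $\exp(L^N)$. We claim that $S$ has no positive
  solution when $L$ is large. Suppose instead that there is a solution
  $x=\exp\xi$ for arbitrarily large $L$.

  \smallskip\emph{Step 3: Passing to the limit.}
  The inequalities give $(a_i-p)\cdot\xi>L^N$ for $i>2$ and $p\in A_i^-$. So
  $\xi\in U$, and each of $A_1(\xi)$ and $A_2(\xi)$ contains a node. Comparison
  with these nodes shows that no unmarked point is large once
  $L^N-L^{N-1}>\log v$. By Lemma~\ref{le:basic}(2) we can choose four large
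  marked points, one of each phase. Let $a$ be the one of highest level, and put
  $k=\ell(a)$. Let $A\in\{A_1,A_2\}$ be the support containing $a$, and let $B$
  be the other one. The two chosen points in $B$ have distinct levels in
  $\{k-1,k-3,\dots\}$. So one of them, say $b$, has $\ell(b)\leq k-3$.

  Put $n=\xi/L^k$ and $\delta=(1+\log v)/L$. Taking logarithms in the statements
  that $a$ and $b$ are large, and using $k<N$ in the last line, we obtain
  \begin{align}
    (a-p)\cdot n&\geq1-\delta&&\text{for marked $p\in A$ with $\ell(p)<k$},\label{eq:A}\\
    (b-p)\cdot n&\geq-\delta&&\text{for marked $p\in B$ with $\ell(p)<k$},\label{eq:B}\\
    (a_i-p)\cdot n&\geq1&&\text{for $i>2$ and $p\in A_i^-$}.\label{eq:U}
  \end{align}
  Some pair $(a,b)$ occurs for arbitrarily large $L$. Fix this pair. By
  Lemma~\ref{le:basic}(3) there is a vector $n$ satisfying
  \eqref{eq:A}--\eqref{eq:U} with $\delta=0$. From now on $n$ is this vector. It
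  lies in $U$.

  We may assume that $b$ is a node. Otherwise $b$ is an inner point of a chain,
  and its two neighbors have levels less than $k$. By \eqref{eq:B}, the scalar
  product with $n$ is then constant on the chain. Replacing $b$ by the endpoint
  of lower level preserves \eqref{eq:B} and $\ell(b)\leq k-3$.

  \smallskip\emph{Step 4: We have $b\in B(n)$.}
  Let $K=\{n'\mid b\in B(n')\}$ be the normal cone of $b$. Its interior meets
  $U$, because $b$ is a node. Suppose that $n\notin K$. Choose
  $n'\in U\cap\operatorname{int}K$ outside the finitely many proper subspaces
  spanned by $n$ and a face of $K$ of codimension at least two. The segment from
  $n'$ to $n$ lies in $U$, and it leaves $K$ at a point $n''$ in the relative
  interior of a facet. Then $B(n'')$ is an edge with endpoint $b$, and it
  defines a pure link. Let $p$ be the neighbor of $b$ in the chain of this link.
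  From $(b-p)\cdot n'>0$ and $(b-p)\cdot n''=0$ we get $(b-p)\cdot n<0$. As
  $\ell(p)\leq\ell(b)+2<k$, this contradicts \eqref{eq:B}.

  \smallskip\emph{Step 5: Conclusion.}
  Since $n\in K\cap U$, there are points $n'\in U\cap\operatorname{int}K$
  arbitrarily close to $n$ for which $A(n')$ is a single point $p$. For $n'$
  close enough we have $p\in A(n)$. Now $pb$ is a mixed link, so
  $\ell(p)\leq\ell(b)+1<k$. Then \eqref{eq:A} gives $a\cdot n>p\cdot n$,
  contradicting $p\in A(n)$.
\end{proof}

\begin{example}
  We turn the first inequality of an example in \cite{HS} into an equation:
  \begin{align*}
    -c_{11}x_1^5+c_{12}x_1^2x_2-c_{13}x_1^2+c_{15}x_2^2&=0,\\
    c_{21}x_1^5+c_{22}x_1^2x_2+c_{23}x_1^2-c_{24}x_2^3&>0.
  \end{align*}
  The vector $n=(-1,-1)$ satisfies $C\land E$, with $A_1(n)=\{(2,0),(0,2)\}$. So
  there is a parametric positive solution. Lemma~\ref{le:basic}(1) shows that
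  $f_2(t^{n'})>0$ for all $n'$ on the segment from $(-2,-3)$ to $(-4,-3)$, and
  that $f_1(t^{n'})$ has opposite signs at its ends. Hence for all $c>0$ there
  is a solution with $x_2=t^{-3}$ and $t^{-4}<x_1<t^{-2}$.
\end{example}

\begin{example}
  Systems \eqref{eq:toy1} and \eqref{eq:toy2} satisfy $C\land E$ at $n=0$, but
  they are not transversal. We apply part (b). Name the nodes by their
  monomials, and let $1_1$ and $1_2$ be the constant terms of $f_1$ and $f_2$.
  In both systems the mixed links form the path
  \[
    x_1^2,\quad x_1,\quad x_2,\quad 1_1,\quad 1_2.
  \]
  Up to a common multiple of $4$, they force the levels $-1,0,1,2,3$. These
  levels respect all pure links except possibly the one between $x_1^2$ and
  $1_2$. In \eqref{eq:toy1} that link has length $0$, so there is no level
  function and a parametric positive solution exists. In \eqref{eq:toy2} it has
  length $4$, so there is no parametric positive solution.
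\end{example}

\section{The Complexity of Parametric Solvability}\label{sec:complexity}

We now consider the problem of deciding, from $s$, $e$, and $m$ written in
binary, whether $S$ has a parametric positive solution. The class $\AER$
consists of the problems that reduce in polynomial time to the truth of
$\forall\exists$-sentences over the ordered field of reals \cite{SS}. Our
problem belongs to it, because powers can be expressed by repeated squaring with
additional existential variables.

\subsection{Decision Procedures}

\begin{corollary}\label{co:easy}\leavevmode
  \begin{enumerate}[(1)]
  \item For $m=0$ and for $m=1$ the problem is NP-complete. If in addition $u$
    is fixed, it can be solved in polynomial time.
  \item For $m=2$ and any number of inequalities with exactly one positive term
    each, it can be solved in polynomial time.
  \end{enumerate}
\end{corollary}

\begin{proof}
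  (1) Vertices are recognized by linear programming. To satisfy $C\land E$ it
  suffices to choose two vertices for the equation and one positive exponent for
  each inequality, namely one maximizing the scalar product with $n$, and then
  to solve a linear program. There are at most $v^{u+1}$ choices. This gives
  both upper bounds. For hardness, associate with a clause such as
  $X_1\lor\lnot X_2\lor X_3$ the signed parametric inequality with the pattern
  $x_1+x_2^{-1}+x_3-1>0$. Then $C$ is satisfiable if and only if the set of
  clauses is. For $m=1$ add an equation $cz-c'=0$ in a new variable $z$.

  (2) The nodes and links are found by one linear program for each point and
  each pair of points. Write $\ell=\varphi+4h$. A link $ab$ of length $\lambda$
  imposes
  \[
    h(b)-h(a)\leq\Bigl\lfloor\frac{\lambda+\varphi(a)-\varphi(b)}4\Bigr\rfloor
  \]
  and the same with $a$ and $b$ exchanged. Give the arc from $a$ to $b$ the
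  right-hand side as its weight. These difference constraints have no integer
  solution if and only if there is a directed cycle of negative weight, and the
  Bellman--Ford algorithm detects such a cycle.
\end{proof}

\subsection{Hardness of the Remaining Cases}

\begin{theorem}\label{th:hard}
  The problem is $\AER$-complete for all fixed $m\geq2$ and $u\geq\max(m,3)$. In
  particular this holds for two equations with one inequality, and for three
  equations. It is also $\AER$-complete for two equations and an unbounded
  number of inequalities with at most two positive terms each.
\end{theorem}

We first pass to an intermediate problem. A \emph{posynomial} is a sum of
Laurent monomials with positive coefficients. Call it \emph{simple} if it has no
constant term and if, for each of its exponents $\alpha$, there is a vector $n$
with $\alpha\cdot n=0$ and $\beta\cdot n<0$ for all its other exponents $\beta$.
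Posynomials with linearly independent exponents are simple. So are those whose
monomials are squarefree and of the same positive degree.

\begin{defn}[Test systems]
  A \emph{test system} consists of two lists $(p_j)$ and $(q_k)$ of simple
  posynomials in $x$, whose coefficients are independent parameters, and of a
  nonempty list of \emph{tests}
  \[
    \varepsilon\,(p-1)\geq0,\qquad\eta\,(q-1)\geq0,\qquad
    \text{where }\varepsilon,\eta\in\{1,-1\}.
  \]
  In a \emph{full} test, $p=p_j$ and $q=q_k$ for some $j$ and $k$. In a
  \emph{comparison} test, $p$ is a term of some $p_j$, $q$ is a term of some
  $q_k$ with the same monomial, and at least one of $p_j$ and $q_k$ has no other
  term. A choice of coefficients \emph{blocks} a test if, for some $\delta>0$,
  no $x>0$ satisfies both $\varepsilon(p-1)>-\delta$ and $\eta(q-1)>-\delta$.
  The test system is \emph{blockable} if some positive coefficients block all
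  its tests.
\end{defn}

The next construction merges each list into one polynomial, as in the Cayley
trick, and lets one inequality select the test.

\begin{lemma}\label{le:merge}
  From a test system one can compute in polynomial time a signed parametric
  system $f=g=0$, $h>0$ that has a parametric positive solution if and only if
  the test system is not blockable.
\end{lemma}

\begin{proof}
  With new variables $y_j$, $z_k$, $\sigma_{\pm1}$, $\rho_{\pm1}$ put
  \[
    f=\sum_jy_j(p_j-1)+\sigma_1-\sigma_{-1},\qquad
    g=\sum_kz_k(q_k-1)+\rho_1-\rho_{-1}.
  \]
  Consider a test $\tau$ with data $j,k,p,q,\varepsilon,\eta$. Define Laurent
  polynomials $R_\tau$ and $R'_\tau$ by
  \begin{equation}\label{eq:split}
    \frac{\varepsilon f}{y_j}=\varepsilon(p-1)-\frac{\sigma_{-\varepsilon}}{y_j}+R_\tau,\qquad
    \frac{\eta g}{z_k}=\eta(q-1)-\frac{\rho_{-\eta}}{z_k}+R'_\tau.
  \end{equation}
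  Let $\mathcal M_\tau$ be the set of monomials occurring in $R_\tau$ or
  $R'_\tau$. None of them is constant or involves $\sigma_{-\varepsilon}$ or
  $\rho_{-\eta}$. With new variables $w_\tau$ put
  \[
    h=\sum_\tau w_\tau\Bigl(1-\sum_{M\in\mathcal M_\tau}M\Bigr).
  \]
  Our signed parametric system has the monomials and signs of $f$, $g$, $h$. By
  rescaling $y_j$, $z_k$, $\sigma_{\pm1}$, $\rho_{\pm1}$, every instance can be
  brought into a form where $f$ and $g$ are as displayed, for some coefficients
  of the test system, and only $h$ has further arbitrary coefficients.

  Suppose that some coefficients block all tests, with a common $\delta$. Give
  the positive terms of $h$ the coefficient $1$ and the negative terms a large
  coefficient $K$. At a positive solution, $h>0$ yields a test $\tau$ with
  $M<1/K$ for all $M\in\mathcal M_\tau$. For large $K$ this implies
  $|R_\tau|,|R'_\tau|<\delta$. Then $f=g=0$ and \eqref{eq:split} give
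  $\varepsilon(p-1)>-\delta$ and $\eta(q-1)>-\delta$, a contradiction.

  Conversely, suppose that the test system is not blockable, and fix an
  instance. Some test $\tau$ is not blocked. Choose $\delta>0$ such that the
  factor of $w_\tau$ in $h$ is positive whenever all $M\in\mathcal M_\tau$ are
  at most $2\delta$. Choose $x>0$ with $\varepsilon(p-1)>-\delta$ and
  $\eta(q-1)>-\delta$. If $\tau$ is a comparison test, simplicity lets us
  multiply $x$ coordinatewise by a suitable $r^n$ so that $p$ and $q$ keep their
  values while $p_j-p$ and $q_k-q$ become arbitrarily small. Put $y_j=z_k=1$ and
  $\sigma_\varepsilon=\rho_\eta=2\delta$, and take the other variables $y_{j'}$
  and $z_{k'}$ small. In this way all $M\in\mathcal M_\tau$ are at most
  $2\delta$, and $R_\tau$ and $R'_\tau$ are so close to $2\delta$ that they
  exceed $\delta$. By \eqref{eq:split}, the positive values
  \[
    \sigma_{-\varepsilon}=\varepsilon(p-1)+R_\tau,\qquad
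    \rho_{-\eta}=\eta(q-1)+R'_\tau
  \]
  solve $f=g=0$. Finally, $h>0$ when $w_\tau$ is large and $w_{\tau'}=1$ for all
  other tests $\tau'$.
\end{proof}

Next we show that tests can impose polynomial inequalities on the coefficients.
From now on $a$ and $b$ denote coefficients. The \emph{weight} of a coefficient
is the exponent vector of its monomial; it is never zero. A \emph{quantity} is a
Laurent monomial in the coefficients of total weight zero, for example $1$. A
\emph{new quantity} is the ratio of the coefficients of two new one-term
posynomials with the same monomial. It can take any positive value.

To \emph{enforce} a condition on the coefficients of a test system means to add
variables, posynomials, and tests such that the old coefficients satisfy the
condition if and only if they extend to coefficients blocking all new tests.
Several conditions can be enforced one after another.

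\begin{lemma}\label{le:enforce}
  Given quantities $\mu_1,\dots,\mu_r$ and a polynomial $P$ with rational
  coefficients, the condition $P(\mu_1,\dots,\mu_r)>0$ can be enforced in
  polynomial time.
\end{lemma}

\begin{proof}
  Let $X$ and $Y$ be monomials with linearly independent exponents, so that
  $(X,Y)$ takes all positive values, and let $N\neq0$ be an integer. We use four
  full tests:
  \[
    \begin{array}{llll}
      &\multicolumn{2}{c}{\text{test}}&\text{blocked if and only if}\\[2pt]
      \text{T1}&(aX)^N\leq1,&bX^N\geq1&b<a^N\\
      \text{T2}&aX+a'Y\leq1,&bXY\geq1&b<4aa'\\
      \text{T3}&aX^2+a'Y^2\leq1,&bX+b'Y\geq1&b^2/a+b'^2/a'<1\\
      \text{T4}&aX+a'Y\leq1,&b/X+b'/Y\leq1\quad&\sqrt{ab}+\sqrt{a'b'}>1.
    \end{array}
  \]
  In T1 the first inequality stands for $aX\leq1$ if $N>0$ and for $aX\geq1$ if
  $N<0$. In each row, the last column is equivalent to the test having no
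  positive solution. This is clear for T1. It is the inequality of arithmetic
  and geometric means for T2, and the Cauchy--Schwarz inequality for T3 and T4,
  with equality attained at a positive point. Relaxing a test by $\delta$
  amounts to rescaling its coefficients by factors close to $1$. The conditions
  in the last column are open, so they are also equivalent to blocking.

  \smallskip\emph{Step 1: Comparing coefficients.}
  The comparison test $aX\leq1$, $bX\geq1$ is blocked exactly when $b<a$. To
  enforce $b<a$ for any two coefficients of equal weight, insert one or two new
  one-term posynomials between them, so that the two lists alternate, and
  compare neighbors.

  Consequently we can enforce the conditions of T1 and T2 for any existing
  coefficients with the appropriate weights. For T2, add a new copy of the test
  with coefficients $\tilde a$, $\tilde a'$, $\tilde b$, and enforce
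  $\tilde a<a$, $\tilde a'<a'$, $b<\tilde b$. For T1 do the same, with
  $a<\tilde a$ in place of $\tilde a<a$ if $N<0$.

  \smallskip\emph{Step 2: Comparing quantities.}
  Let $\mu=a_1^{N_1}\cdots a_k^{N_k}$ be a quantity with $k\geq1$ and all
  $N_i\neq0$. Let $\alpha_i\neq0$ be $N_i$ times the weight of $a_i$, so that
  $\sum_i\alpha_i=0$. With a new variable $z$, add the one-term posynomials
  \[
    b_ix^{\alpha_i}\quad(1\leq i\leq k),\qquad
    r_i\,z\,x^{\alpha_1+\dots+\alpha_i}\quad(0\leq i<k),
  \]
  and put $r_k=r_0$. Because of $z$, the weights of $r_{i-1}$ and $b_i$ are
  linearly independent. By Step~1 we can enforce $b_i<a_i^{N_i}$ and
  $r_i<4r_{i-1}b_i$ for $1\leq i\leq k$. These inequalities can be solved for
  the $b_i$ and $r_i$ if and only if $4^k\mu>1$.

  To remove the factor $4^k$, add a new copy of T3. Its quantities
  $\kappa=b^2/a$ and $\kappa'=b'^2/a'$ are restricted only by
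  $\kappa+\kappa'<1$, so $4\kappa\kappa'$ takes exactly the values in $(0,1)$.
  The quantity $\mu(\kappa\kappa')^{k+4}$ is a product of $k+4$ powers. Applied
  to it, the previous construction enforces $\mu(4\kappa\kappa')^{k+4}>1$. This
  can be satisfied if and only if $\mu>1$, and it also works for $k=0$. Taking
  quotients, we can enforce $\mu<\mu'$ for any two quantities.

  \smallskip\emph{Step 3: Sums.}
  Let $\mu$, $\mu'$, $\nu$ be quantities. To enforce $\mu+\mu'<\nu$, take
  $\kappa$ and $\kappa'$ from a new copy of T3, and enforce $\mu<\kappa\nu$ and
  $\mu'<\kappa'\nu$. To enforce $\mu+\mu'>\nu$, add a new copy of T4. There $ab$
  and $a'b'$ are quantities, and we enforce $ab<(\mu/\nu)^2$ and
  $a'b'<(\mu'/\nu)^2$.

  \smallskip\emph{Step 4: Polynomials.}
  Clear denominators and write $P=P^+-P^-$, where $P^+$ and $P^-$ are nonzero
  and have nonnegative integer coefficients. Compute them from
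  $1,\mu_1,\dots,\mu_r$ by two circuits of additions and multiplications of
  polynomial size. Give each gate a new quantity. In the circuit for $P^+$,
  enforce that it is less than the sum or product of the quantities at the
  inputs of the gate. In the circuit for $P^-$, enforce that it is greater.
  Finally enforce that the output quantity for $P^-$ is less than that for
  $P^+$. By monotonicity these conditions imply $P>0$. If $P>0$, they are
  satisfied by values sufficiently close to the exact values of the gates.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:hard}]
  Schaefer and \v{S}tefankovi\v{c} \cite[Corollary~1.3]{SS} proved that it is
  $\AER$-complete to decide $\forall\exists$-sentences whose variables range
  over $[-1,1]$ and whose matrix is a negation-free Boolean combination of weak
  inequalities between arithmetic terms. Such a sentence can be converted in
  polynomial time to the form
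  \begin{equation}\label{eq:source}
    \underset{y\in[0,1]^k}{\forall}\ \ \underset{x\in[0,1]^l}{\exists}\ \
    \Phi(y,x)=0,
  \end{equation}
  where $\Phi$ is an integer polynomial of degree at most $4$. To see this,
  write the matrix as $T\geq0$ with a term $T$ in $+$, $-$, $\cdot$, $\min$,
  $\max$. Introduce an existential variable and a defining equation for each
  subterm, expressing the maximum and minimum of $z$ and $z'$ as
  $(z+z'\pm w)/2$ with $w\geq0$ and $w^2=(z-z')^2$. All new variables can be
  confined to intervals with integer endpoints of polynomial bit length, and
  these intervals also express $w\geq0$ and $T\geq0$. Sum the squares of the
  equations, and rescale all intervals to $[0,1]$.

  We construct a test system that is blockable if and only if \eqref{eq:source}
  is false.

  \smallskip\emph{Step 1: A form with positive coefficients.}
  Let $\Delta$ be the simplex of all nonnegative $(x_1,\dots,x_{2l})$ whose sum
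  $\Sigma$ is $1$. The polynomial
  \[
    \Phi(y,lx_1,\dots,lx_l)^2+\sum_{i=1}^l(lx_i+lx_{l+i}-1)^2
  \]
  is nonnegative, and it has a zero on $\Delta$ exactly when $\Phi(y,\cdot)$ has
  a zero on $[0,1]^l$. Multiply its terms by powers of $\Sigma$ to obtain a
  polynomial $G$ that is homogeneous of degree $8$ in $x$. Let $K$ be an integer
  greater than the sum of the absolute values of the coefficients of $G$, and
  put $H=\Sigma^8-G/K$. For $y\in[0,1]^k$, every monomial of degree $8$ has a
  positive coefficient in $H(y,\cdot)$. The sentence \eqref{eq:source} is false
  if and only if
  \begin{equation}\label{eq:max}
    \max_{x\in\Delta}H(y,x)<1
  \end{equation}
  for some $y\in[0,1]^k$. The maximum is continuous in $y$, so we may require
  $y\in(0,1)^k$.

  \smallskip\emph{Step 2: Polarization.}
  Replace each $x_i$ by eight variables $x_{i1},\dots,x_{i8}$. In each monomial
  of $H$, replace $x_i^j$ by $8^j\binom8j^{-1}$ times the $j$-th elementary
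  symmetric polynomial in these variables. By Maclaurin's inequality, for
  nonnegative arguments this expression is at most $(x_{i1}+\dots+x_{i8})^j$,
  with equality when the eight variables agree. We obtain a form
  $\sum_J\gamma_J(y)x^J$, where $J$ runs through the $8$-element subsets of the
  $16l$ variables and $x^J$ is the product of the variables in $J$. The
  $\gamma_J$ are rational polynomials that are positive on $[0,1]^k$. Since the
  coefficients of $H(y,\cdot)$ are positive, the maximum of the new form on the
  standard simplex $\Delta'\subseteq\R^{16l}$ equals the maximum in
  \eqref{eq:max}.

  \smallskip\emph{Step 3: The test system.}
  Index the $16l$ variables by $\nu$, and start with the full test
  \[
    \sum_\nu a_\nu x_\nu\leq1,\qquad\sum_Jb_Jx^J\geq1.
  \]
  Both posynomials are simple. The quantities $\mu_J=b_J/\prod_{\nu\in J}a_\nu$
  can take arbitrary positive values. Rescaling the variables shows that this
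  test is blocked if and only if $\max_{\Delta'}\sum_J\mu_Jx^J<1$. Add new
  quantities $y_1,\dots,y_k$, and use Lemma~\ref{le:enforce} to enforce $y_i<1$
  for all $i$ and $\mu_J>\gamma_J(y)$ for all $J$. This takes polynomial time.
  If all tests are blocked, then $y$ satisfies \eqref{eq:max}. Conversely, if
  $y\in(0,1)^k$ satisfies \eqref{eq:max}, then all tests can be blocked by
  taking each $\mu_J$ slightly greater than $\gamma_J(y)$. By
  Lemma~\ref{le:merge}, the problem is $\AER$-hard for systems $f=g=0$, $h>0$.

  \smallskip\emph{Step 4: The other cases.}
  In the following, $z$ is always a new variable. Replacing $h>0$ by $h-cz=0$
  gives three equations. Adding constraints $cz-c'=0$ or $cz-c'>0$ gives all
  other stated values of $m$ and $u$. Finally, an inequality $T_1+T_2+R>0$ with
  positive terms $T_1$ and $T_2$ can be replaced by
  \[
    T_1+T_2-cz>0,\qquad c'z+R>0.
  \]
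  A suitable $z>0$ exists if and only if $(c'/c)(T_1+T_2)+R>0$, so the existence
  of a parametric positive solution is unaffected. Repeating this leaves at most
  two positive terms in each inequality.
\end{proof}

Corollary~\ref{co:easy} and Theorem~\ref{th:hard} together cover all fixed $m$
and $u$. The problem is in P if $m\leq1$ or $m=u=2$, and it is $\AER$-complete
otherwise. Since $\AER$ contains coNP, the hard cases cannot be translated in
polynomial time into the satisfiability of a quantifier-free linear formula,
unless $\mathrm{NP}=\mathrm{coNP}$.

Theorem~\ref{th:hard} also determines the complexity of Problem~(II) of
\cite{DM} for integer matrices $A$ and $B$. That problem asks whether
$A(c\circ x^B)=0$ has a positive solution for all $c>0$. Our systems with $m=u$
are instances of it in which every column of $A$ has a single nonzero entry.
Hence it is $\AER$-complete, even when $A$ has three rows.

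\end{document}
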